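\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lu}{\underline{u}}
\newcommand{\uu}{\overline{u}}
\newcommand{\ev}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}
\title{A Generalized Random Dictatorship Theorem for Group Decision Making with Dempster-Shafer Belief Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The aim of this paper is to find out how power is distributed in a group that selects a Dempster-Shafer belief function lottery by a strategy-proof rule. There are at least three outcomes. Each member may report any interval-valued utility function of Den{\oe}ux and Shenoy, with local pessimism indices, that has no ties between outcomes and respects strict dominance. We assume that the rule respects unanimity, and that a truthful report is always weakly preferred to a false one. We prove that there is then a unique convex capacity on the set of members with two properties. The mass of each single outcome equals the capacity of the coalition that ranks it first, and the belief in each set of outcomes is at most the capacity of the coalition whose favorites lie in that set. Hence one fixed random dictatorship always lies between belief and plausibility. When outcomes outnumber members, the capacities that occur are exactly the belief functions on the set of members. This fails when members outnumber outcomes. For preferences without ties, the random dictatorship theorems of Gibbard and Hylland and the Duggan-Schwartz theorem are special cases. We also show that the conclusion fails if only Jaffray's real-valued utilities can be reported.
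\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Our aim is to extend the basic theorems on strategy-proof group decision making to lotteries described by Dempster-Shafer (D-S) belief functions \cite{Dempster1967,Shafer1976}. The members of the group evaluate these lotteries by the interval-valued utility theory of Den{\oe}ux and Shenoy \cite{DenoeuxShenoy2020}. We obtain a single representation theorem that contains the classical results for probabilistic rules and for set-valued rules.

Den{\oe}ux and Shenoy designed their theory as a D-S counterpart of von Neumann-Morgenstern (vN-M) utility, and they left the elicitation of its utilities for future work. When a decision concerns several people, elicitation is also a problem of incentives, since each of them may gain by misreporting. For vN-M utilities, the limits are known. With three or more outcomes, the only truthful procedure that respects unanimity is to draw a dictator at random \cite{Gibbard1977,Hylland1980}. Belief function lotteries give the designer of a procedure much more room. She can leave the result ambiguous, and she can try to trade on the members' attitudes to ambiguity. We ask what this room allows.

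Our answer is Theorem \ref{th:main}. Suppose that there are at least three outcomes, that all non-degenerate interval-valued utilities can be reported, that the rule respects unanimity, and that telling the truth is a dominant strategy. Then each coalition $S$ has a fixed power $\nu(S)$, which is independent of the outcomes at stake and of all reported utilities, and
\[
m(\{x\})=\nu(\text{members whose favorite is }x),\qquad
Bel(U)\le\nu(\text{members whose favorite is in }U).
\]
The function $\nu$ is a convex capacity. If outcomes outnumber members, it is a belief function (Theorem \ref{th:belief}). In that case the most informative rule with a given distribution of power selects a dictator by a belief function instead of a probability distribution. These results determine the singleton masses and bound the other beliefs. They do not list all strategy-proof rules, except for those that use only the members' favorites (Theorem \ref{th:tops}).

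There is a large literature on the manipulation of set-valued rules \cite{Gardenfors1976,DugganSchwartz2000,BarberaDuttaSen2001,Rodriguez2007,Taylor2005}. The closest work to ours is by Karmokar, Kumar and Sadhukhan \cite{Karmokar2026}, who study lotteries over sets of outcomes. Their voters evaluate a set by a conditional expected utility, and on the general domain of such voters only random dictatorships remain. Our members evaluate a set by its best and worst elements, and non-additive power then survives. Non-additive coalitional power appears in probabilistic versions of Arrow's theorem \cite{BarberaSonnenschein1978}, and a surplus of outcomes over voters plays a role in \cite{PattanaikPeleg1986}. In \cite{Surugue2026}, belief functions describe a voter's uncertainty about the other ballots, whereas here they are the output of the rule.

The paper is organized as follows. Section \ref{sec:classical} recalls the classical theorems, and Section \ref{sec:basic} the definitions we need from D-S theory. Section \ref{sec:theory} contains our assumptions, theorems and proofs. Section \ref{sec:comparison} relates them to existing theories, and Section \ref{sec:conclusion} concludes.

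\section{The Random Dictatorship and Duggan-Schwartz Theorems}
\label{sec:classical}

In this section, we recall two extensions of the Gibbard-Satterthwaite theorem \cite{Gibbard1973,Satterthwaite1975}. Neither is used in our proofs.

Let $N=\{1,\ldots,n\}$ be the set of members, and let $\bO$ be a finite set of $r$ outcomes. A \emph{ranking} is a linear order on $\bO$, and its first element is the \emph{favorite}. An \emph{initial segment} consists of the first $k$ outcomes, for some $k\ge1$. A \emph{profile} lists one report for each member. A \emph{random dictatorship} draws a member from a fixed probability mass function (PMF) on $N$ and selects her favorite.

\begin{theorem}[\cite{Gibbard1977,Hylland1980}]
\label{th:hylland}
Let $r\ge3$. Suppose a rule assigns a PMF on $\bO$ to each profile of injective vN-M utility functions. If it gives probability one to any common favorite, and no member can raise her expected utility by misreporting, then it is a random dictatorship.
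\end{theorem}

Gibbard treated rules that use only rankings, and Hylland the general case. Other proofs are given in \cite{DuttaPetersSen2007,Nandeibam2013}. We state the second theorem in the form given in \cite{Taylor2005}.

\begin{theorem}[\cite{DugganSchwartz2000}]
\label{th:duggan}
Let $r\ge3$. Suppose a rule assigns a nonempty subset of $\bO$ to each profile of rankings, and every singleton is one of its values. If no member can improve the best or the worst element of the selected set by misreporting, then there is a member whose favorite always belongs to the selected set.
\end{theorem}

\section{Basic Definitions}
\label{sec:basic}

In this section, we fix our notation for belief functions and for interval-valued utilities.

\subsection{Belief functions and capacities}

A \emph{basic probability assignment} (BPA) $m$ on a finite set gives nonnegative masses, summing to one, to its nonempty subsets. Sets with positive mass are \emph{focal}. The belief and plausibility functions are
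\[
Bel(U)=\sum_{A\subseteq U}m(A),\qquad Pl(U)=\sum_{A\cap U\ne\emptyset}m(A),
\]
and $m$ is the M\"obius transform of $Bel$, i.e., $m(A)=\sum_{U\subseteq A}(-1)^{|A\setminus U|}Bel(U)$. A BPA is \emph{Bayesian} if its focal sets are singletons, \emph{deterministic} if it has one focal set, and \emph{consonant} if its focal sets are nested. A \emph{belief function (bf) lottery} is a BPA on $\bO$. We often omit braces, writing $m(x)$ for $m(\{x\})$ and $Bel(xy)$ for $Bel(\{x,y\})$.

A \emph{capacity} on $N$ is a nondecreasing set function $\nu$ with $\nu(\emptyset)=0$ and $\nu(N)=1$. It is \emph{convex} if
\begin{equation}
\label{eq:convex}
\nu(S\cup i)-\nu(S)\le\nu(S'\cup i)-\nu(S')\quad\text{whenever }S\subseteq S'\subseteq N\setminus i,
\end{equation}
or, equivalently, if $\nu(S\cup S')+\nu(S\cap S')\ge\nu(S)+\nu(S')$ for all $S,S'$. Belief functions are convex capacities. For every convex capacity there is a PMF $\lambda$ on $N$ with $\lambda(S)\ge\nu(S)$ for all $S$ \cite{Shapley1971}.

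\subsection{Interval-valued utilities}

Fix a ranking $\pi$. A nonempty set $A$ \emph{dominates} a nonempty set $B$ if the best and worst outcomes of $A$ are at least as good as the best and worst outcomes of $B$, respectively. Sets that dominate each other form a \emph{class}. Each singleton is a class by itself, and we call the other classes \emph{ambiguous}.

A real function $\phi$ on the nonempty subsets of $\bO$ is \emph{$\pi$-monotone} if $\phi(A)\ge\phi(B)$ whenever $A$ dominates $B$. It is \emph{strictly} $\pi$-monotone if this inequality is strict when $A$ and $B$ lie in different classes. The \emph{trace} of $\phi$ is the function $x\mapsto\phi(\{x\})$. We write $\ev{\phi}{m}=\sum_A\phi(A)m(A)$.

\begin{definition}[Type]
A \emph{type} with ranking $\pi$ is a pair $t=(\lu,\uu)$ of $\pi$-monotone functions with a common trace, such that $\lu\le\uu$ and $\lu+\uu$ is strictly $\pi$-monotone. Its preferences are given by
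\[
m\succsim_t m'\iff \ev{\lu}{m}\ge\ev{\lu}{m'}\ \text{ and }\ \ev{\uu}{m}\ge\ev{\uu}{m'}.
\]
A type is \emph{complete} if $\lu=\uu$.
\end{definition}

This is the representation with interval-valued local pessimism indices in \cite[Section 4.4]{DenoeuxShenoy2020}.\footnote{Read literally, the monotonicity assumption of \cite{DenoeuxShenoy2020} fixes the utility interval of the set $\{\text{best},\text{worst}\}$ at $[0,1]$. The examples and the simpler model in that paper leave this interval free, and so do we.} We have added one non-degeneracy condition, the strictness of $\lu+\uu$. It says that strict dominance yields strict preference, and in particular that no two outcomes are tied. Complete types are the strictly monotone linear utilities of Jaffray \cite{Jaffray1989}.

\section{Strategy-Proof Rules for Belief Function Lotteries}
\label{sec:theory}

In this section, we define group decision rules (Section \ref{subsec:rules}) and state our assumptions (Section \ref{subsec:assumptions}). The representation theorem is stated in Section \ref{subsec:theorem} and proved in Section \ref{subsec:proof}. Section \ref{subsec:belief} describes the capacities that can occur.

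\subsection{Group decision rules}
\label{subsec:rules}

A \emph{rule} $F$ assigns a bf lottery to each profile of types. When the profile is clear, $m$, $Bel$ and $Pl$ refer to this lottery, and $T_U$ is the set of members whose reported favorite lies in $U\subseteq\bO$.

\begin{example}[Evidential dictatorship]
Let $\mu$ be a BPA on $N$, and let $f(i)$ be the favorite of member $i$. Consider the compound lottery that selects a member according to $\mu$, and then her favorite. Reducing it by conditional embedding and Dempster's rule, as in \cite[Assumption 4.2]{DenoeuxShenoy2020}, gives
\[
m(A)=\sum_{\{D\subseteq N\,\mid\, f[D]=A\}}\mu(D),\qquad\text{so that}\qquad Bel(U)=Bel_\mu(T_U).
\]
We call this rule the \emph{evidential dictatorship} $G_\mu$. For Bayesian $\mu$ it is a random dictatorship. For $\mu(N)=1$ it selects the set of all favorites, as in \cite{Gardenfors1976}.
\end{example}

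\subsection{Assumptions}
\label{subsec:assumptions}

\begin{assumption}[Unrestricted domain]
\label{a1}
We have $r\ge3$ and $n\ge2$, and $F$ is defined on all profiles of types.
\end{assumption}

\begin{assumption}[Unanimity]
\label{a2}
If $x$ is the favorite of every member, then $m(x)=1$.
\end{assumption}

\begin{assumption}[Strategy-proofness]
\label{a3}
For every member $i$, all types $t_i,t_i'$ and all reports $t_{-i}$ of the other members, $F(t_i,t_{-i})\succsim_{t_i}F(t_i',t_{-i})$.
\end{assumption}

No continuity or symmetry is assumed, and the rule may use all the reported information.

\begin{remark}
Since preferences are incomplete, one could ask only that no false report be strictly preferred to the truth. For rules that use only rankings, as in \cite{Gibbard1977,DugganSchwartz2000}, this is equivalent to Assumption \ref{a3}. Indeed, applied to complete types, it says that reporting $\pi$ maximizes $\ev{\phi}{m}$ for all strictly $\pi$-monotone $\phi$, and hence, by continuity, for all $\pi$-monotone $\phi$. For general rules the two requirements differ (Example \ref{ex:compromise}).
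\end{remark}

\subsection{Representation theorem}
\label{subsec:theorem}

\begin{theorem}[Power function]
\label{th:main}
Under Assumptions \ref{a1}--\ref{a3}, there is a unique set function $\nu$ on $N$ such that, at every profile,
\begin{align}
m(x)&=\nu(T_x)&&\text{for all }x\in\bO,\label{eq:single}\\
Bel(U)&\le\nu(T_U)&&\text{for all }U\subseteq\bO.\label{eq:upper}
\end{align}
The function $\nu$ is a convex capacity. Moreover, given the other reports, every type with ranking $\pi$ maximizes $\ev{\phi}{m}$ over the member's reports for every $\pi$-monotone $\phi$.
\end{theorem}

We call $\nu$ the \emph{power function} of $F$. By the last statement, the numerical utilities and pessimism indices that a member reports never affect her own evaluation of the result. Before the proof, we give two consequences and an example.

\begin{corollary}[Underlying random dictatorship]
\label{cor:hidden}
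Under Assumptions \ref{a1}--\ref{a3}, there is a PMF $\lambda$ on $N$ such that $Bel(U)\le\lambda(T_U)\le Pl(U)$ for all profiles and all $U$. If $F$ is invariant under permutations of the members, then $Bel(U)\le|T_U|/n\le Pl(U)$.
\end{corollary}

\begin{proof}
Take $\lambda\ge\nu$, and apply \eqref{eq:upper} to $U$ and to its complement. In the invariant case $\nu$ is symmetric, so we may average $\lambda$ over all permutations.
\end{proof}

\begin{corollary}[Efficiency]
Suppose Assumptions \ref{a1}--\ref{a3} hold, and there is no profile at which all members strictly prefer some sure outcome to the selected lottery. Then one fixed member always obtains her favorite with mass one.
\end{corollary}

\begin{proof}
Let $\emptyset\ne S\ne N$. Let $S$ rank $x$ first and $y$ last, let $N\setminus S$ do the opposite, and let all rank $z$ second. Each member gives utilities $1$, $1-\varepsilon$ and $0$ to her first, second and last outcomes. She values a set at $1-\varepsilon$ times its lowest utility plus $\varepsilon$ times its highest. By \eqref{eq:single} and \eqref{eq:upper}, $Bel(\bO\setminus y)=m(x)$ and $Bel(\bO\setminus x)=m(y)$, so every focal set other than $\{x\}$ and $\{y\}$ contains both $x$ and $y$. The lottery is thus worth at most $\nu(S)+\varepsilon$ to members of $S$, and at most $\nu(N\setminus S)+\varepsilon$ to the others. Comparing with $z$ for small $\varepsilon$, we get $\nu(S)=1$ or $\nu(N\setminus S)=1$. A PMF $\lambda\ge\nu$ is therefore concentrated on one member $d$. Then $\nu(N\setminus d)=0$, so $\nu(d)=1$.
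\end{proof}

\begin{example}[Pareto rule]
The rule that gives mass one to the set of Pareto-optimal outcomes satisfies our assumptions (cf.\ \cite{Feldman1979}). To see this, note that the truthful set contains the favorite of member $i$, and let $z$ be its worst element for her. Whatever she reports, the selected set contains an outcome that all the others like at least as much as $z$. As $z$ is Pareto-optimal, that outcome is no better than $z$ for $i$. So the truthful set dominates.

For $n=2$, $r=3$ and rankings $(x,z,y)$ and $(y,z,x)$, the rule selects $\{x,y,z\}$. Thus $Bel(xy)=0<\nu(N)$, and \eqref{eq:upper} can be strict.
\end{example}

\subsection{Proof of the representation theorem}
\label{subsec:proof}

Assumptions \ref{a1}--\ref{a3} are in force throughout. We use three familiar devices: extreme utility functions \cite{Hylland1980,DuttaPetersSen2007}, the envelope formula \cite{Myerson1981}, and induction by merging two members, as in \cite{Sen2011}. The first lemma is the step that relies on utilities being interval-valued.

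\begin{lemma}
\label{lem:one}
Fix a member, the types of the other members, and a ranking $\pi$. All types with ranking $\pi$ yield the same total mass on each ambiguous class of $\pi$. Each such type maximizes $\ev{\phi}{m}$ over the member's reports for every $\pi$-monotone $\phi$ with the same trace.
\end{lemma}

\begin{proof}
Regard functions that are constant on classes as vectors indexed by the classes. The strictly $\pi$-monotone ones form an open convex cone $C$. Let $h(\phi)$ be the supremum of $\ev{\phi}{m}$ over the lotteries that the member can obtain. This is a finite convex function.

Let $e$ be the coordinate vector of an ambiguous class. If $\phi$ and $\phi+\theta e$ lie in $C$, with $\theta>0$, then they form a type. The lottery of this type attains $h$ at both points, so $h$ is affine between them. Now smooth $h$ by convolution with a nonnegative kernel of radius $\varepsilon$. On the convex set of points of $C$ at distance more than $\varepsilon$ from its boundary, the Hessian is positive semidefinite and its $(e,e)$ entry vanishes. Hence row $e$ vanishes, and the derivative in direction $e$ is constant. Letting $\varepsilon\to0$, we obtain numbers $s_e$, one for each ambiguous class, such that $h(\phi)-\sum_es_e\phi_e$ depends only on the trace of $\phi\in C$.

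Let $m$ be the lottery of a type $(\lu,\uu)$ with ranking $\pi$. It attains $h$ at $\omega=(\lu+\uu)/2\in C$, so its vector of class masses is a subgradient of $h$ at $\omega$. Its mass on the ambiguous class $e$ is therefore $s_e$. If $\phi\in C$ has the same trace as $\omega$, then $h(\phi)=h(\omega)+\sum_es_e(\phi_e-\omega_e)=\ev{\phi}{m}$. For a general $\pi$-monotone $\phi$ with this trace, apply this to $(1-\varepsilon)\phi+\varepsilon\omega$ and let $\varepsilon\to0$.
\end{proof}

\paragraph{Ballots}
It is convenient to allow limits of types as reports. A \emph{ballot} is either a type or a pair $[\pi,u]$, where $u:\bO\to\mathbb{R}$ is weakly decreasing along the ranking $\pi$. We call $u$ the trace of $[\pi,u]$, and its favorite is that of $\pi$. A ballot is \emph{peaked} if its trace has a unique maximizer.

For each $\pi$, fix a function $u_\pi$ that is strictly decreasing along $\pi$. For $b=[\pi,u]$, let $b^k$ be the complete type that values a set at the average of the largest and smallest values of $u+u_\pi/k$ on it. For a type $b$, let $b^k=b$. We extend $F$ to ballots by
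\[
F(b_1,\ldots,b_n)=\lim_kF(b_1^k,\ldots,b_n^k),
\]
where the limit is taken along a fixed free ultrafilter on the positive integers. A linear equation or weak inequality in the masses that holds for all profiles of types with given rankings then holds for all profiles of ballots with these rankings. The same is true if both are restricted to profiles in which two given members make identical reports. We refer to this fact as \emph{transfer}. In particular, unanimity holds for ballots.

Table \ref{tab:objectives} lists four families of sets whose indicator functions $\phi$ are $\pi$-monotone. Here $\one_V$ denotes the indicator function of $V\subseteq\bO$.

\begin{table}[htbp]
\centering
\caption{Monotone objectives for a ranking with favorite $x$ and initial segment $V$}
\label{tab:objectives}
\begin{tabular}{lll}
\hline
Sets $A$ with $\phi(A)=1$ & $\ev{\phi}{m}$ & Trace\\
\hline
$A\subseteq V$ & $Bel(V)$ & $\one_V$\\
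$A\cap V\ne\emptyset$ & $1-Bel(\bO\setminus V)$ & $\one_V$\\
$x\in A$ and $A\subseteq V$ & $Bel(V)-Bel(V\setminus x)$ & $\one_x$\\
$x\in A$ or $A\subseteq V$ & $Pl(x)+Bel(V\setminus x)$ & $\one_V$\\
\hline
\end{tabular}
\end{table}

\begin{lemma}
\label{lem:ballots}
Fix the ballots of all members but one.
\begin{enumerate}
\item[(a)] Ballots with the same ranking yield the same mass on each ambiguous class of that ranking, and hence the same total mass on singletons.
\item[(b)] A ballot with ranking $\pi$ and trace $u$ maximizes $\ev{\phi}{m}$ over the member's ballots for every $\pi$-monotone $\phi$ with trace $u$. In particular, it maximizes $\sum_z u(z)m(z)$ over ballots with ranking $\pi$.
\item[(c)] All ballots with favorite $x$ yield the same value of $Pl(x)-m(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the first statement of (b) follow from Lemma \ref{lem:one} by taking limits. For a ballot $[\pi,u]$, use the function $A\mapsto\phi(A)+\max_{A}u_\pi/k$ at stage $k$. For the second statement of (b), take $\phi(A)=\max_Au$ and cancel the ambiguous classes by (a). For (c), the difference depends only on the ranking, by (a). For every $\pi$ with favorite $x$, the ballot $[\pi,\one_x]$ maximizes both $Pl(x)$ and $m(x)$, so the difference equals $\max Pl(x)-\max m(x)$.
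\end{proof}

From now on we apply Lemma \ref{lem:ballots}(b) to the entries of Table \ref{tab:objectives}, and to their positive combinations, without further mention. A ballot $[\pi,\one_{\bO\setminus x}]$ with $x$ ranked last is called \emph{$x$-averse}. It minimizes both $m(x)$ and $Pl(x)$, and its favorite can be any outcome other than $x$.

Given members $i\ne j$, a ranking $\pi_i$ that begins with $x,y$, and a ranking $\pi_j$ that begins with $y,x$, we define the peaked ballots
\[
b_i(\sigma)=[\pi_i,\one_{xy}+\sigma\one_x],\qquad b_j(\rho)=[\pi_j,\one_{xy}+\rho\one_y],\qquad \sigma,\rho>0.
\]

\begin{lemma}
\label{lem:two}
Fix the ballots of the members other than $i$ and $j$. Suppose there is a number $c$ such that, for all $\sigma$ and $\rho$, we have $Bel(xy)\le c$ at $(b_i(\sigma),b_j(\rho))$, $m(x)=c$ when both members cast $b_i(\sigma)$, and $m(y)=c$ when both cast $b_j(\rho)$. Then the masses
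\[
p=m(x),\qquad q=m(y),\qquad w=m(xy)
\]
at $(b_i(\sigma),b_j(\rho))$ do not depend on $\sigma$ or $\rho$, and $p+q+w=c$. Against $b_i(\sigma)$, every ballot of $j$ yields $m(y)+m(xy)\le q+w$. Against $b_j(\rho)$, every ballot of $i$ yields $m(x)+m(xy)\le p+w$.
\end{lemma}

\begin{proof}
Put $\tau=\rho/(1+\rho)$. At $(b_i(\sigma),b_j(\rho))$, let $g(\sigma,\tau)=m(x)$ and $\ell(\sigma,\tau)=c-Bel(xy)\ge0$. Member $i$ maximizes $Bel(xy)+\sigma m(x)$, and member $j$ maximizes
\begin{equation}
\label{eq:jobj}
Bel(xy)+\rho\,\bigl(m(y)+m(xy)\bigr)=(1+\rho)\bigl(Bel(xy)-\tau m(x)\bigr).
\end{equation}
Each could copy the ballot of the other, which gives $0\le\sigma g-\ell\le\sigma$ and $0\le\tau g+\ell\le\tau$.

As a function of $\sigma$, the quantity $\sigma g-\ell$ is a maximum of affine functions, with subgradient $g$. As a function of $\tau$, the quantity $\tau g+\ell$ is a minimum of affine functions, with supergradient $g$. So $g$ is nondecreasing in $\sigma$ and nonincreasing in $\tau$, hence Lebesgue measurable, and
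\begin{equation}
\label{eq:envelope}
\sigma g-\ell=\int_0^\sigma g(s,\tau)\,ds,\qquad \tau g+\ell=\int_0^\tau g(\sigma,t)\,dt.
\end{equation}
Thus $\ell=\int_0^\sigma[g(\sigma,\tau)-g(s,\tau)]\,ds=\int_0^\tau[g(\sigma,t)-g(\sigma,\tau)]\,dt$ is nondecreasing in each variable, and $\ell\le\sigma$.

Using \eqref{eq:envelope}, we compute the integral of $g$ over $(0,\sigma)\times(0,\tau)$ in both orders:
\[
\sigma(\tau g+\ell)-\int_0^\tau\ell(\sigma,t)\,dt=\tau(\sigma g-\ell)+\int_0^\sigma\ell(s,\tau)\,ds.
\]
This rearranges to
\[
\int_0^\sigma[\ell(\sigma,\tau)-\ell(s,\tau)]\,ds+\int_0^\tau[\ell(\sigma,\tau)-\ell(\sigma,t)]\,dt=0.
\]
Both integrands are nonnegative. Hence $\ell(\sigma,\tau)=\ell(s,\tau)\le s$ for almost all $s<\sigma$, and so $\ell=0$. The optimality of the two ballots now forces $g$ to be constant. The mass $m(xy)$ is constant by Lemma \ref{lem:ballots}(a), since $\{x,y\}$ forms an ambiguous class of both rankings. Therefore $m(y)$ is constant too.

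For the bound on the ballots of $j$, divide \eqref{eq:jobj} by $\rho$ and let $\rho\to\infty$. The bound for $i$ is obtained in the same way.
\end{proof}

\begin{lemma}
\label{lem:notrade}
Fix the ballots of all members but $j$, outcomes $x\ne y$, and numbers $p,q$. Suppose that every ballot of $j$ with favorite $y$ yields $m(x)\ge p$, and that one of them yields $m(y)=q$ and $Pl(y)\ge1-p$. Then every peaked ballot with favorite $y$ yields $m(x)=p$ and $m(y)=q$.
\end{lemma}

\begin{proof}
All ballots with favorite $y$ yield $Pl(y)\le1-m(x)\le1-p$. By Lemma \ref{lem:ballots}(c), they all yield $Pl(y)-m(y)=1-p-q$, and hence $m(y)\le q$. Let $b$ be a peaked one, with ranking $\pi$ and trace $u$. The ballot $[\pi,\one_y]$ maximizes $m(y)$. So it yields $m(y)=q$, $Pl(y)=1-p$ and $m(x)=p$, and no other singleton has mass. By Lemma \ref{lem:ballots}(a,b), the singleton masses at $b$ sum to $p+q$ and satisfy $\sum_zu(z)m(z)\ge p\,u(x)+q\,u(y)$. Since $m(x)\ge p$ and $y$ is the only maximizer of $u$, the claim follows.
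\end{proof}

\begin{proposition}
\label{prop:base}
If $n=2$, there is a set function $\nu$ that satisfies \eqref{eq:single} and \eqref{eq:upper}.
\end{proposition}

\begin{proof}
\emph{Step 1.} Fix $x\ne y$ and rankings $\pi_1,\pi_2$ as above. By unanimity, Lemma \ref{lem:two} applies with $c=1$. Let $m^*$ be the lottery with masses $p,q,w$ on $\{x\},\{y\},\{x,y\}$.

Let member 1 cast $b_1(\sigma)$, and let member 2 cast any ballot with favorite $y$. As member 1 could copy member 2,
\begin{equation}
\label{eq:copy}
Bel(xy)+\sigma m(x)\ge1.
\end{equation}
Lemma \ref{lem:two} gives $Bel(xy)-m(x)\le1-p$, so $(1+\sigma)m(x)\ge p$. As in the proof of that lemma, $m(x)$ is nondecreasing in $\sigma$. Hence $m(x)\ge p$ for every $\sigma$. By Lemma \ref{lem:notrade}, $m(x)=p$ and $m(y)=q$ whenever the ballot of member 2 is peaked. Since $m(xy)$ does not depend on $\sigma$, letting $\sigma\to0$ in \eqref{eq:copy} then gives $m(xy)=w$.

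Thus $b_1(\sigma)$ yields $m^*$ against every peaked ballot with favorite $y$. Symmetrically, $b_2(\rho)$ yields $m^*$ against every peaked ballot with favorite $x$. It follows that $m^*$ depends on neither $\pi_2$ nor $\pi_1$ beyond their first two places. We denote its masses by $p_{xy},q_{xy},w_{xy}$.

\emph{Step 2.} Let members 1 and 2 report types with favorites $x\ne y$. Against the type of member 1, the ballot $b_2(\rho)$ yields $m^*$ and maximizes $Bel(xy)+\rho m(y)$. Letting $\rho\to\infty$ gives $m(y)\le q_{xy}$.

Equality holds if member 2 ranks $x$ second. Indeed, let $u$ be her trace, and take $\pi_2$ to be her ranking. By Lemma \ref{lem:ballots}(a,b), the singleton masses sum to $p_{xy}+q_{xy}$, and $\sum_zu(z)m(z)\ge p_{xy}u(x)+q_{xy}u(y)$. As $u(z)\le u(x)<u(y)$ for $z\ne y$, this forces $m(y)\ge q_{xy}$.

Now let $x'$ be the second outcome of member 2, whatever it is. By transfer, a $y$-averse ballot of member 1 with favorite $x'$ yields $m(y)=q_{x'y}$. This ballot minimizes $m(y)$, so at the original profile
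\[
q_{x'y}\le m(y)\le q_{xy}.
\]
Since $x,x'\ne y$ are arbitrary, $q_{xy}$ is a number $q_y$ that does not depend on $x$, and $m(y)=q_y$. Symmetrically, $p_{xy}=p_x$ and $m(x)=p_x$.

\emph{Step 3.} Comparing with $b_2(\rho)$ by Lemma \ref{lem:ballots}(c), we get $Pl(y)=q_y+w_{xy}=1-p_x$. Symmetrically, $Pl(x)=1-q_y$. A $y$-averse ballot of member 1 minimizes $Pl(y)$ whatever its favorite, so $p_x$ is the same for all $x\ne y$. As $r\ge3$, it is a constant, which we call $\nu(1)$. Likewise $q_y$ is a constant $\nu(2)$. The formulas for $Pl(x)$ and $Pl(y)$ show that every focal set other than $\{x\}$ and $\{y\}$ contains both $x$ and $y$. With $\nu(\emptyset)=0$ and $\nu(N)=1$, this proves \eqref{eq:single} and \eqref{eq:upper} for distinct favorites. For equal favorites they follow from unanimity.
\end{proof}

\begin{proposition}
\label{prop:induction}
For every $n\ge2$, there is a set function $\nu$ that satisfies \eqref{eq:single} and \eqref{eq:upper}.
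\end{proposition}

\begin{proof}
Let $n\ge3$, and assume the result for $n-1$ members. Requiring several members to make the same report produces a rule for a smaller group. That rule is unanimous. It is also strategy-proof, as we see by changing the common report one member at a time and using transitivity.

For $\emptyset\ne S\ne N$, let $\nu(S)$ be the power of $S$ in the two-member rule obtained by merging $S$ and merging $N\setminus S$. Put $\nu(\emptyset)=0$ and $\nu(N)=1$. If we merge just two members, the induction hypothesis gives a set function, which agrees with $\nu$ because both can be read off profiles with only two different reports. By transfer,
\begin{equation}
\tag{H}\label{eq:H}
\text{\eqref{eq:single} and \eqref{eq:upper} hold whenever two members cast the same ballot.}
\end{equation}

\emph{Step 1: at every profile of ballots, \eqref{eq:upper} holds if $|T_U|\ge2$, and $m(x)\ge\nu(T_x)$ if $|N\setminus T_x|\ge2$.} For the first claim, let two members of $T_U$ switch in turn to one ballot $[\pi,\one_U]$, where $U$ is an initial segment of $\pi$. This does not lower $Bel(U)$ or change $T_U$, and \eqref{eq:H} applies afterwards. For the second, let two members outside $T_x$ switch to one $x$-averse ballot.

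\emph{Step 2: $m(y)\ge\nu(T_y)$ at every profile.} By transfer, it suffices to treat types. By Step 1 and unanimity, only the case $T_y=N\setminus i$ remains. Let $x$ be the favorite of $i$, and let $j,k\in T_y$ be distinct. Every ballot of $j$ with favorite $y$ yields $m(x)\ge\nu(i)$, by Step 1. If $j$ copies $k$, then \eqref{eq:H} gives $m(y)=\nu(T_y)$ and $Pl(y)=1-Bel(\bO\setminus y)\ge1-\nu(i)$. Lemma \ref{lem:notrade} now shows that the original type of $j$ yields $m(y)=\nu(T_y)$.

\emph{Step 3: \eqref{eq:single} holds if $T_x\ne\emptyset$.} It remains to prove $m(x)\le\nu(i)$ at a profile of types with $T_x=\{i\}$. Let $j$ and $k$ be two other members. Let $y$ be the favorite of $j$, and put $S=T_y$ and $c=\nu(S\cup i)$. We vary only the ballots of $i$ and $j$. Choose $\pi_i$ beginning with $x,y$ and $\pi_j$ beginning with $y,x$. By Lemma \ref{lem:ballots}(a), $m(xy)$ has one value $w$ for all ballots with these rankings. We claim that
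\begin{equation}
\label{eq:w}
w\ge c-\nu(i)-\nu(S).
\end{equation}

Let $i$ cast $b_i(\sigma)$, and let $j$ cast an $x$-averse ballot with favorite $y$. Since $j$ could copy $k$, \eqref{eq:H} gives $m(x)\le\nu(i)$. Since $i$ could copy $j$, it gives $Bel(xy)+\sigma m(x)\ge c$. So against $b_i(\sigma)$, member $j$ can achieve
\begin{equation}
\label{eq:achieve}
m(y)+m(xy)\ge c-\nu(i)-\sigma.
\end{equation}
Suppose first that $|S|\ge2$. The ballot $[\pi_j,\one_y]$ maximizes the left side of \eqref{eq:achieve}, and it yields $m(y)\le\nu(S)$ by Step 1. Letting $\sigma\to0$ gives \eqref{eq:w}. Suppose next that $S=\{j\}$. Then Lemma \ref{lem:two} applies, by Step 1 and \eqref{eq:H}, and \eqref{eq:achieve} gives $q+w\ge c-\nu(i)$. Exchanging the roles of $i$ and $j$ gives $p+w\ge c-\nu(j)$. Adding these and using $p+q+w=c$, we again obtain \eqref{eq:w}.

Now let $i$ cast $[\pi_i,\one_x]$. The ballot $[\pi_j,\one_{xy}]$ of $j$ maximizes $Pl(y)+m(x)$. By Lemma \ref{lem:ballots}(c), it therefore maximizes $m(y)+m(x)$ among ballots with favorite $y$. By Step 1 and \eqref{eq:w}, this maximum is
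\[
Bel(xy)-w\le c-w\le\nu(i)+\nu(S).
\]
At the original type of $j$, Step 2 gives $m(y)\ge\nu(S)$, so $m(x)\le\nu(i)$. Returning $i$ to her original type cannot raise $m(x)$.

\emph{Step 4: the remaining cases.} Fix the favorites of all members, and let $W$ be the set of outcomes that are nobody's favorite. At profiles of types with these favorites,
\begin{equation}
\tag{M}\label{eq:M}
\text{each type maximizes every entry of Table \ref{tab:objectives} whose trace is constant on $W$.}
\end{equation}
To see this, compare the type with the ballot that has the same ranking and the trace of that entry. The two yield equal masses on the ambiguous classes. They yield equal masses on the singletons outside $W$, by Step 3 and transfer, and hence equal total mass on the singletons in $W$.

Adding $W$ to $U$ does not change $T_U$, so it suffices to prove \eqref{eq:upper} for $U\supseteq W$. We use downward induction on $|U|$. The cases $U=\bO$ and $U=\emptyset$ are trivial, and by Step 1 we may assume $|T_U|\le1$. Take distinct $j,k\notin T_U$. Let $y$ be the favorite of $j$, and put $V=U\cup y$.

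We make two changes that preserve the favorites and do not lower $Bel(U)$. First, if $T_U=\{i\}$, we give $i$ a type that lists $U$ first and $y$ next; this type maximizes $Bel(U)$ by \eqref{eq:M}. Second, we give $j$ a type that lists $y$ first and $U$ next. This type maximizes $Pl(y)+Bel(U)$ by \eqref{eq:M}, while $Pl(y)$ is unchanged by Step 3 and Lemma \ref{lem:ballots}(c).

Let $Bel$ refer to the resulting profile. Let $Bel'$ refer to the profile in which $j$ instead has a type that lists $y$ first and $U$ last. By \eqref{eq:M},
\begin{equation}
\label{eq:swap}
Bel(V)-Bel(U)\ge Bel'(V)-Bel'(U).
\end{equation}
We bound three of these terms.
\begin{itemize}
\item $Bel(V)\le\nu(T_V)$, by the induction on $|U|$.
\item $Bel'(U)\le\nu(T_U)$, because $j$ now minimizes the belief in $U$ by \eqref{eq:M}, and she could copy $k$.
\item $Bel'(V)\ge\nu(T_V)$. If $T_U=\emptyset$, this follows from $m'(y)=\nu(T_y)$. If $T_U=\{i\}$, then $i$ maximizes the belief in $V$ by \eqref{eq:M}, and by reporting the favorite $y$ she could give $\{y\}$ the mass $\nu(T_V)$.
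\end{itemize}
Substituting in \eqref{eq:swap} gives $Bel(U)\le\nu(T_U)$. This proves \eqref{eq:upper}. Taking $U=\{x\}$ with $x\in W$ gives the last case of \eqref{eq:single}.
\end{proof}

Uniqueness of $\nu$ is clear from \eqref{eq:single}. By \eqref{eq:single} and Lemma \ref{lem:ballots}(a), all ballots of a member with ranking $\pi$ yield the same mass on every class of $\pi$. Together with Lemma \ref{lem:ballots}(b), this proves the last statement of Theorem \ref{th:main}. From now on we work with types only, and each type maximizes all the entries of Table \ref{tab:objectives} for its ranking. In particular, a member with favorite $x$ maximizes $m(x)$, so $\nu(S\cup i)\ge\nu(S)$ and $\nu$ is a capacity. For convexity we need a lower bound on beliefs.

\begin{lemma}
\label{lem:chain}
Suppose that each member $i$ of a coalition $S$ has an initial segment $V_i\subseteq U$, and that these segments are nested. Then $Bel(U)\ge\nu(S)$.
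\end{lemma}

\begin{proof}
We may assume that $S=\{1,\ldots,s\}$, with $s\ge1$ and $V_1\subseteq\cdots\subseteq V_s$. Pick $x\in V_1$ and put $V_0=\{x\}$. Let members $s,s-1,\ldots,1$ switch in turn to a type with favorite $x$. The switch of member $i$ does not raise $Bel(V_i)$, and $Bel(V_{i-1})\le Bel(V_i)$ at every profile. So the initial value of $Bel(V_s)$ is at least the final value of $m(x)$, which is at least $\nu(S)$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:main}]
Let $S\subseteq S'\subseteq N\setminus i$, and let $x,y,z$ be distinct. Let $S$ have favorite $y$, let $S'\setminus S$ have favorite $z$, and let all of $S'$ rank $x$ last. Let the other members have favorite $x$, and let $i$ rank $y$ second. By \eqref{eq:upper} and Lemma \ref{lem:chain}, $Bel(\bO\setminus x)=\nu(S')$, so
\[
Pl(x)+m(y)=1-\nu(S')+\nu(S).
\]
If $i$ instead ranks $y$ first and $x$ last, this quantity becomes $1-\nu(S'\cup i)+\nu(S\cup i)$. Her original type maximizes it, by the last row of Table \ref{tab:objectives}. This is \eqref{eq:convex}.
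\end{proof}

\subsection{Power as a belief function}
\label{subsec:belief}

We now ask which capacities occur. For rules that use only the favorites, the answer is complete.

\begin{theorem}[Rules based on favorites]
\label{th:tops}
Under Assumption \ref{a1}, the unanimous and strategy-proof rules that depend only on the favorites are exactly the rules given by $Bel(U)=\nu(T_U)$, where $\nu$ is a convex capacity such that $U\mapsto\nu(f^{-1}(U))$ is a belief function for every map $f:N\to\bO$. In particular, every evidential dictatorship is unanimous and strategy-proof.
\end{theorem}

\begin{proof}
For necessity, we may let the members of $T_U$ list $U$ first without changing the lottery. Then \eqref{eq:upper} and Lemma \ref{lem:chain} give $Bel(U)=\nu(T_U)$.

Conversely, such a $\nu$ defines a unanimous rule. Let $\mu$ be the M\"obius transform of $\nu$, which may take negative values. If $f$ maps members to their favorites, then $m(A)$ is the sum of $\mu(D)$ over all $D$ with $f[D]=A$. Fix a member $i$ with favorite $x$, a function $\phi$ that is monotone for her ranking, and a false favorite $x'$. Let $g(B)$ be the sum of $\mu(D)$ over all $D\ni i$ with $f[D\setminus i]=B$. The false report lowers $\ev{\phi}{m}$ by
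\[
\sum_{B\subseteq\bO}g(B)\,\delta(B),\qquad\text{where}\quad\delta(B)=\phi(B\cup x)-\phi(B\cup x')\ge0.
\]
We must show that this sum is nonnegative. The function
\[
d(U)=\sum_{B\subseteq U}g(B)=\nu(T_U\cup i)-\nu(T_U\setminus i)
\]
is nonnegative, and it is nondecreasing by convexity. So the term $B=\emptyset$ is nonnegative.

Group the other sets $B$ by their worst outcome $z$. Within a group, $\delta(B)$ depends only on the best outcome of $B$, and it does not increase as that outcome improves. Hence, on the group, $\delta$ is a nonnegative combination of indicators of families $\{B\mid z\in B\subseteq I\}$, where $I$ is a set of consecutive outcomes ending at $z$. The sum of $g$ over such a family is $d(I)-d(I\setminus z)\ge0$.
\end{proof}

For general rules, \eqref{eq:upper} need not be an equality. However, one spare outcome suffices to construct a profile at which it is an equality on all the sets we need.

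\begin{proposition}
\label{prop:positive}
Under Assumptions \ref{a1}--\ref{a3}, let $S_1,\ldots,S_k$ be disjoint nonempty coalitions with $1\le k\le r-1$, and write $S_J=\bigcup_{h\in J}S_h$. Then
\begin{equation}
\label{eq:positive}
\sum_{J\subseteq\{1,\ldots,k\}}(-1)^{k-|J|}\,\nu(S_J)\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Choose $A=\{x_1,\ldots,x_k\}$ and $z\notin A$, and write $A_J=\{x_h\mid h\in J\}$. Let the members of $S_h$ begin their rankings with the cyclic order $x_h,\ldots,x_k,x_1,\ldots,x_{h-1}$. Let all other members have favorite $z$. We show that $Bel(A_J)=\nu(S_J)$ for every $J$. The sum in \eqref{eq:positive} is then $m(A)\ge0$.

By \eqref{eq:upper}, only the lower bound is needed, and only for $J\ne\emptyset$. Let the members outside $S_J$ switch in turn to types that list $z$ first and $A_J$ last. This does not raise the belief in $A_J$. Let $Bel'$ refer to the new profile. By \eqref{eq:upper} and Lemma \ref{lem:chain}, $Bel'(A)=\nu(S_J)$.

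Let $l\in\{1,\ldots,k\}\setminus J$. For each member of $S_J$, take the initial segment that stops just before $x_l$. These segments are arcs of the cycle with a common end, so they are nested. Lemma \ref{lem:chain} gives $Bel'(A\setminus x_l)\ge\nu(S_J)=Bel'(A)$, so no focal subset of $A$ contains $x_l$. As this holds for all such $l$, we get $Bel'(A_J)=Bel'(A)=\nu(S_J)$.
\end{proof}

\begin{theorem}[Evidential dictatorship]
\label{th:belief}
Let $r\ge3$ and $n\ge2$.
\begin{enumerate}
\item[(a)] If $r>n$, the power functions of the rules satisfying Assumptions \ref{a1}--\ref{a3} are exactly the belief functions on $N$. Thus, for each such rule $F$, there is a unique BPA $\mu$ on $N$ such that, at every profile, $F$ and $G_\mu$ give the same mass to each singleton and $Bel_F\le Bel_{G_\mu}$.
\item[(b)] If $n>r$, some rule satisfying Assumptions \ref{a1}--\ref{a3} has a power function that is not a belief function.
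\end{enumerate}
\end{theorem}

\begin{proof}
(a) Taking the coalitions $S_h$ to be singletons in Proposition \ref{prop:positive} shows that the M\"obius transform $\mu$ of $\nu$ is nonnegative. The rest follows from Theorems \ref{th:main} and \ref{th:tops}.

(b) Let $\kappa=1/(2^n-3)$. Put $\mu(N)=-\kappa$, and $\mu(D)=\kappa$ for all other nonempty $D$. Let $\nu(S)=\sum_{\emptyset\ne D\subseteq S}\mu(D)$. A first difference of $\nu$ in $i$ is a sum of values of $\mu$ that includes $\mu(\{i\})$. A second difference in $i$ and $j$ is a sum that includes $\mu(\{i,j\})$. Both are nonnegative, so $\nu$ is a convex capacity. Since $n>r$, for every $f:N\to\bO$ there is a proper subset $D$ of $N$ with $f[D]=f[N]$. Hence the image of $\mu$ under $f$ is nonnegative, and Theorem \ref{th:tops} applies.
\end{proof}

In case (a), $G_\mu$ is the most informative rule with its power function. For any utility function on $\bO$, the interval between the lower and upper expected utilities under $F$ contains the corresponding interval under $G_\mu$.

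\begin{remark}
Part (a) also holds when $n=r\le4$. Take the cyclic profile with $k=r$ singleton coalitions. By Lemma \ref{lem:chain}, \eqref{eq:upper} is an equality on every arc of the cycle. For $r\le4$, the other nonempty sets enter \eqref{eq:positive} with a plus sign, so $\mu(N)\ge m(\bO)\ge0$. We have not settled the case $n=r\ge5$, where only the sign of $\mu(N)$ is in doubt.
\end{remark}

\section{Comparison with Some Existing Theories}
\label{sec:comparison}

In this section, we recover the theorems of Section \ref{sec:classical}, and we examine other decision theories for belief functions.

\subsection{Comparison with the theorems of Gibbard and Hylland}

A rule as in Theorem \ref{th:hylland} becomes a rule on types if we apply it to their traces. It satisfies Assumptions \ref{a1}--\ref{a3}, because a type evaluates a Bayesian lottery by its expected utility. Corollary \ref{cor:hidden} gives $m(x)\le\lambda(T_x)$ for all $x$. Both sides sum to one, so equality holds, which is Theorem \ref{th:hylland}.

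\subsection{Comparison with the Duggan-Schwartz theorem}

A rule as in Theorem \ref{th:duggan} selects deterministic bf lotteries. It satisfies Assumption \ref{a3}, since the truthful set dominates every other attainable set. It is also unanimous: starting from a profile that yields $\{x\}$, the members can move one at a time to any rankings with favorite $x$, and the worst selected outcome must remain $x$.

Its power function is convex and takes only the values 0 and 1. The coalitions of power one are therefore closed under intersection, so they are the supersets of one nonempty set $D$. By \eqref{eq:upper}, the selected set always contains the favorites of all members of $D$. This proves Theorem \ref{th:duggan}. Oligarchies of this kind are known for set-valued rules \cite{DugganSchwartz2000,Rodriguez2007}.

Random dictatorships are mixtures of deterministic strategy-proof rules. This property does not carry over to bf lotteries. By the argument just given, a mixture of deterministic rules satisfying our assumptions has a belief function as its power function. The rule in Theorem \ref{th:belief}(b) is therefore not such a mixture.

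\subsection{Comparison with Jaffray's theory and with constant pessimism indices}

Jaffray's theory \cite{Jaffray1989} allows only complete preferences. The simpler model of \cite[Section 4.5]{DenoeuxShenoy2020} requires $\lu(A)$ and $\uu(A)$ to be weighted averages of the extreme utilities in $A$, with weights that do not depend on $A$. Theorem \ref{th:main} fails on each of these smaller domains.

\begin{example}[A compromise]
\label{ex:compromise}
Let $n=3$, $\bO=\{x,y,z\}$ and $\mu(\{1,2\})=\mu(\{1,3\})=1/2$. When the favorites are $(x,y,z)$, the rule $G_\mu$ selects the lottery $m$ with $m(xy)=m(xz)=1/2$. Define $m'$ by $m'(x)=m'(\bO)=1/2$. Let $F$ select $m'$ when the favorites are $(x,y,z)$ and members 2 and 3 both weakly prefer $m'$ to $m$. Let $F$ agree with $G_\mu$ otherwise.

Consider a member who could bring about the favorites $(x,y,z)$ only by misreporting her own. If she is member 1, the truth gives her equal masses on her favorite and on $\{y,z\}$. If she is member 2, it gives her equal masses on $\{x\}$ and $\{x,z\}$ when her favorite is $x$, and mass one on $\{x,z\}$ when it is $z$. Member 3 is symmetric. In each case, one half of the mass is on a set that dominates $\{x\}$ and the other half on a set that dominates $\bO$. So she weakly prefers the truth to $m'$.

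When the true favorites are $(x,y,z)$, member 1 weakly prefers $m'$ to $m$, because one of $\{x,y\}$ and $\{x,z\}$ is in the class of $\bO$. Members 2 and 3 simply vote between $m$ and $m'$. As $G_\mu$ is strategy-proof, no false report is ever strictly preferred under $F$. Moreover, Assumption \ref{a3} holds on any domain where members 2 and 3, with favorites $y$ and $z$, can always compare $m$ with $m'$.

This is so for complete types. It is also so for constant pessimism indices, since such a member is indifferent if she ranks $x$ second and weakly prefers $m$ if she ranks $x$ last. Yet on both domains, with $T_x=\{1\}$, the mass of $\{x\}$ is sometimes $1/2$ and sometimes $0$. No function $\nu$ satisfies \eqref{eq:single}.
\end{example}

The difference between real-valued and interval-valued utilities thus affects which procedures a group can implement. The example also shows that, for rules using numerical utilities, Assumption \ref{a3} cannot be weakened to the absence of strictly profitable misreports.

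\subsection{Comparison with Smets' theory and with conditional expected utility}

In Smets' pignistic theory \cite{Smets2005}, a set is valued at the average utility of its elements. In \cite{BarberaDuttaSen2001,Karmokar2026}, it is valued at an expected utility conditional on the set. Such valuations are in general not $\pi$-monotone, and they lead to different rules. For instance, let $n=3$ and $\mu(N)=1$, and let the favorites be $x,x,z$. Under $G_\mu$, member 1 can turn $\{x,z\}$ into $\{x,y,z\}$ by naming $y$. A pignistic member gains from this if she values $y$ above the average of $x$ and $z$. It is the dominance assumption of \cite{Jaffray1989,DenoeuxShenoy2020} that makes $G_\mu$ strategy-proof for focal coalitions of every size.

\subsection{Comparison with possibilistic theories}

Possibilistic decision theories such as \cite{GiangShenoy2005} deal with consonant lotteries. Suppose that a rule satisfies Assumptions \ref{a1}--\ref{a3} and selects only consonant lotteries. Then its power function is a consonant belief function, with no condition relating $n$ and $r$.

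To see this, let $S\cup S'=N$. Let $S\cap S'$, $S\setminus S'$ and $S'\setminus S$ begin their rankings with $(x,y,z)$, $(y,z,x)$ and $(z,x,y)$, respectively. By \eqref{eq:upper} and Lemma \ref{lem:chain}, $Bel(xy)=\nu(S)$ and $Bel(xz)=\nu(S')$. Consonance gives
\[
\nu(S\cap S')=Bel(x)=\min\{\nu(S),\nu(S')\}.
\]
By induction, $\nu(S)=\min_{i\notin S}\nu(N\setminus i)$ for $S\ne N$, which is a consonant belief function. Power is then held by a nested family of coalitions.

\section{Summary and Conclusions}
\label{sec:conclusion}

We have studied unanimous and strategy-proof rules that select a bf lottery over at least three outcomes, on the full domain of non-degenerate interval-valued utilities. Each such rule has a convex power function, which fixes the masses of the singletons and bounds all beliefs. If the selected lotteries are always Bayesian, always deterministic, or always consonant, the power function is a belief function of the same kind. The first two cases give the classical theorems. For arbitrary bf lotteries, the power function is a belief function whenever outcomes outnumber members, and it need not be one when members outnumber outcomes.

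Under these assumptions, ambiguity does not free a group from random dictatorship. A rule can make the favorite of a minority more plausible, at the cost of weaker beliefs. It cannot support any set of outcomes more strongly than one fixed random dictatorship does.

Three questions remain open. The first is whether power is always a belief function when $n=r\ge5$. The second is to describe all rules with a given power function, including those that, like the Pareto rule, use more than the favorites. The third is to find what replaces Theorem \ref{th:main} on Jaffray's domain and on the domain of constant pessimism indices, where Example \ref{ex:compromise} shows that some compromise is possible.

\end{document}
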